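# Stability and Identifiability for Piecewise Monotonic Misuse Surrogates Trained on Contaminated Audit Trails

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A misuse surrogate derives a distribution of misuse transactions from the distribution of normal ones. Helman and Liepins call a surrogate piecewise monotonic if the probability it gives a transaction is a nondecreasing function of the normal probabilities of that transaction's projections. We ask what this qualitative condition guarantees when the historical data are not clean. Let there be $L$ attributes, each with at least three values. We prove that a change of $\varepsilon$ in the normal distribution, measured in total variation, changes the misuse distribution by at most $1-(1-\varepsilon)^L/\beta_L(\varepsilon)\le L\varepsilon$. Here $\beta_L(\varepsilon)$ is the largest partial sum of the binomial expansion of $(1-\varepsilon)^L$. The bound is attained for every $0<\varepsilon<1$ on every such transaction space, and the independence model attains it precisely when $(L-1)\varepsilon\le2$. With a single two-valued attribute, even continuity can fail. We then consider an unscreened audit trail, in which misuse follows a known piecewise monotonic surrogate and occurs at a known rate. Let $L\ge3$ and $W=\binom{L}{\lfloor L/2\rfloor}$. The distribution of the trail determines the normal distribution whenever the odds of normal to misuse activity exceed $L-2L/(W+2)$. At all odds below $L-2L/W$, it fails to do so for some surrogate with sufficiently large value sets.

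***Index Terms*—** Anomaly detection, audit trail analysis, contamination, identifiability, misuse surrogates, Sperner theory.

## I. Introduction

Records of normal computer use are plentiful and records of misuse are scarce. Helman and Liepins [10] therefore proposed to estimate only the normal distribution $n$, to manufacture a misuse distribution $m=F[n]$ from it, and to rank transactions by $m/n$. They gave two surrogates $F$, the uniform and independence models, and placed both in the class of *piecewise monotonic* functionals. They used this class to expose an inconsistency in rule-based scoring.

Their analysis starts from a historical database that was generated by the normal process and then screened. We ask what piecewise monotonicity alone guarantees when that premise is dropped.

### A. Contaminated Historical Data: Concepts and Motivations

Two kinds of contamination are natural.

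1) *Some records are wrong.* They may have been damaged, or planted by an intruder. Contamination of this kind is classical in robust testing [11], and its effect on anomaly detectors is studied in [12]. A surrogate adds a difficulty, because an error in $n$ is passed on to $m$ and may grow on the way. The definition of piecewise monotonicity says nothing explicit about continuity, so no limit on this growth is apparent.

2) *No records have been screened.* The database then follows the mixture $\lambda n+(1-\lambda)F[n]$. Learning from such mixtures is considered in [9], and with the help of a clean normal sample in [4]. Here there is no clean sample and the contaminant is a function of the unknown $n$. A change in $n$ might be hidden exactly by the change it causes in $F[n]$.

### B. An Overview of the Approach

For attributes with at least three values, we find the exact worst-case growth of error in the first case. In the second, we locate the worst-case threshold for identifiability to within an interval whose length is exponentially small in $L$. Both results come from one identity, which describes how the total mass of a surrogate responds when attributes are erased. We know of no earlier stability or identifiability theorem for this class.

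Several ideas are borrowed. That a normalized local rule on three or more outcomes must satisfy Cauchy's equation is the basis of the characterizations of linear pooling by Aczél and Wagner [1] and McConway [13]. Busch [6] uses the same additivity for quantum effects, and Wallach [16] applies Gleason's theorem one tensor factor at a time. Lemma 1 and its use below follow this pattern.

The closest stability result is that of Crandall and Tartar [7], by which maps that preserve pointwise order and mass do not expand $L^1$ distance. Our order is different, and expansion does occur. Bloch and Fritz [5] characterize product measures by naturality across all spaces, whereas we work on one finite space and assume no symmetry. Normalized rules that come from no sequential procedure also appear in [2] and [15]. Section IV uses an inequality of Shearer and Kleitman [14] and additive secret sharing [3].

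Section II fixes the model. Section III treats arbitrary contamination and its effect on detectors. Section IV treats the unscreened audit trail.

## II. Surrogates and Detection Objectives

### A. Statistical Modeling

The transaction space is a finite product $S=S_1\times\cdots\times S_L$, and $[L]=\{1,\dots,L\}$. For $x\in S$ and $A\subseteq[L]$, let $x[A]$ be the set of transactions that agree with $x$ on $A$. We write $\mathbf 1_x$ for the point mass at $x$, and $\mathbf 1[\cdot]$ for the indicator of a condition. Total variation distance is

$$d(n,n')=\tfrac12\sum_x|n(x)-n'(x)|=1-\sum_x\min\{n(x),n'(x)\}.$$

*Definition 1 ([10, Definition 6]):* A *surrogate* is a map $F$ from the probability distributions on $S$ to the probability distributions on $S$. It is *piecewise monotonic* if, for all $x,n,n'$,

$$n(x[A])\le n'(x[A])\ \text{ for all }A\subseteq[L]\quad\Longrightarrow\quad F[n](x)\le F[n'](x).$$

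In particular, $F[n](x)$ depends on $n$ only through the numbers $n(x[A])$. We assume no regularity of $F$. The requirement that $F[n]$ have total mass one is essential, and our results do not concern unnormalized scores.

*Example 2.1:* The uniform model $F[n](x)=1/|S|$ and the independence model $F[n](x)=\prod_i n(x[\{i\}])$ are piecewise monotonic. So is the product of the marginals over the blocks of any partition of $[L]$, and so is any mixture of piecewise monotonic surrogates. □

A transaction is normal with probability $\lambda\in(0,1)$ and is otherwise drawn from $m=F[n]$. The audit trail thus has distribution $h=\lambda n+(1-\lambda)F[n]$.

### B. Detection Effectiveness

We use the two error measures of [10]. Put $r=m/n$, with $r=\infty$ when only $n$ vanishes and $r=1$ when both vanish.

A binary detector that flags the set $E$ has *symmetric error* $\lambda n(E)+(1-\lambda)m(S\setminus E)$. This is minimized by flagging $\{r>\lambda/(1-\lambda)\}$.

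A graded detector $MD$ ranks transactions. Ranking $x$ below $x'$ adds $\lambda(1-\lambda)m(x)n(x')$ to its *prioritization error*, and a tie adds the mean of the costs of the two orders. Ranking by $r$ is optimal. With $\Gamma(x,x')=m(x)n(x')-m(x')n(x)$, the excess over the optimum is

$$\lambda(1-\lambda)\sum_{(x,x'):\,\Gamma(x,x')>0}\Gamma(x,x')\,e(x,x'), \tag{1}$$

where $e(x,x')$ is $1$, $\frac12$ or $0$ according as $MD(x)$ is less than, equal to or greater than $MD(x')$.

## III. Detecting Misuse When the Database Is Contaminated

Throughout this section $0<\varepsilon<1$ and $s=1-\varepsilon$. Define

$$\beta_L(\varepsilon)=\max_{0\le j\le L}\ \sum_{k=0}^{j}\binom Lk(-\varepsilon)^k,\qquad \omega_L(\varepsilon)=1-\frac{(1-\varepsilon)^L}{\beta_L(\varepsilon)}.$$

If $(L-1)\varepsilon\le2$, the terms $\binom Lk\varepsilon^k$ are nonincreasing for $k\ge1$, so $\beta_L(\varepsilon)=1$. If $(L-1)\varepsilon>2$, the partial sum with $j=2$ exceeds one, so $\beta_L(\varepsilon)>1$. In both cases $\omega_L(\varepsilon)\le L\varepsilon$: in the first by Bernoulli's inequality, and in the second because $L\varepsilon>1$.

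### A. An Erasure Identity

*Definition 2:* A *label* for attribute $i$ is a pair $(v,\varphi)$ with $v\in S_i$ and $\varphi:S_i\to[0,1]$. A *test* is a formal sum $\sum_{v\in S_i}(v,\varphi_v)$ with $\sum_v\varphi_v\equiv1$. We extend functions of labels linearly to formal linear combinations, and put

$$U_i=\sum_{v\in S_i}(v,s\mathbf 1_v)-\varepsilon\sum_{v\in S_i}(v,0).$$

*Lemma 1:* Let $|S_i|\ge3$ and let $s$ be rational. If a real function $g$ of the labels takes the same value $g_0$ on every test, then $g(U_i)=sg_0$.

*Proof:* Put $\tilde g_v(\varphi)=g(v,\varphi)-g(v,0)$. Take distinct values $u,v,w$ and nonnegative functions with $\varphi+\psi\le1$. Compare the two tests that assign to $(u,v,w)$ the functions

$$(\varphi,\ \psi,\ 1-\varphi-\psi)\quad\text{and}\quad(\varphi+\psi,\ 0,\ 1-\varphi-\psi),$$

and assign $0$ to every other value. This gives $\tilde g_u(\varphi)+\tilde g_v(\psi)=\tilde g_u(\varphi+\psi)$. Taking $\varphi=0$ shows that all $\tilde g_v$ equal one function $\tilde g$. This function is additive, so $\tilde g(s\varphi)=s\tilde g(\varphi)$. Therefore

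$$g(U_i)=s\sum_v\tilde g(\mathbf 1_v)+s\sum_vg(v,0)=s\sum_vg(v,\mathbf 1_v)=sg_0.\qquad\square$$

Fix a piecewise monotonic $F$ and a distribution $\rho$. Given labels $(x_1,\varphi_1),\dots,(x_L,\varphi_L)$, choose stochastic matrices $K_i$ on $S_i$ with $K_i(y,x_i)=\varphi_i(y)$ for all $y\in S_i$. Draw a transaction from $\rho$ and pass its attributes independently through the $K_i$. The resulting distribution $\rho K$ satisfies

$$(\rho K)(x[A])=\sum_{y\in S}\rho(y)\prod_{i\in A}\varphi_i(y_i). \tag{2}$$

By Definition 1, the number

$$G\big((x_1,\varphi_1),\dots,(x_L,\varphi_L)\big)=F[\rho K](x)$$

does not depend on the choice of the $K_i$, and it is nondecreasing in each $\varphi_i$. A test specifies an entire matrix $K_i$. Hence, for any tests $T_1,\dots,T_L$,

$$G(T_1,\dots,T_L)=\sum_xF[\rho K](x)=1.$$

For $B\subseteq[L]$, let $Z_B$ be the sum over $x\in S$ of $G((x_1,\varphi_1),\dots,(x_L,\varphi_L))$, where $\varphi_i=0$ for $i\in B$ and $\varphi_i=s\mathbf 1_{x_i}$ otherwise. The attributes in $B$ are thus erased, and each of the others survives with probability $s$. The numbers $Z_B$ are nonnegative and do not increase as $B$ grows.

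*Lemma 2:* If every attribute has at least three values and $s$ is rational, then

$$\sum_{B\subseteq[L]}(-\varepsilon)^{|B|}Z_B=s^L. \tag{3}$$

*Proof:* We claim that $G(U_1,\dots,U_k,T_{k+1},\dots,T_L)=s^k$ for all tests $T_{k+1},\dots,T_L$. This holds for $k=0$. Lemma 1, applied to argument $k+1$ with the others fixed, carries the claim from $k$ to $k+1$. Expanding $G(U_1,\dots,U_L)$ gives (3). □

*Lemma 3:* For any nonnegative numbers $Z_B$ that do not increase as $B$ grows,

$$\sum_{B\subseteq[L]}(-\varepsilon)^{|B|}Z_B\le\beta_L(\varepsilon)Z_\emptyset.$$

*Proof:* Let $z_k$ be the mean of $Z_B$ over $|B|=k$, and let $z_{L+1}=0$. Averaging over maximal chains shows that $z_k\ge z_{k+1}$. Summation by parts turns the left side into

$$\sum_{j=0}^L(z_j-z_{j+1})\sum_{k\le j}\binom Lk(-\varepsilon)^k\le\beta_L(\varepsilon)z_0.\qquad\square$$

### B. The Exact Sensitivity of Surrogates

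*Theorem 1:* Let every attribute have at least three values, and let $F$ be piecewise monotonic. For every distribution $\rho$,

$$\sum_{x\in S}\ \inf\{F[n](x):n\ge(1-\varepsilon)\rho\}\ \ge\ \frac{(1-\varepsilon)^L}{\beta_L(\varepsilon)}. \tag{4}$$

Consequently, $d(n,n')\le\varepsilon$ implies $d(F[n],F[n'])\le\omega_L(\varepsilon)\le L\varepsilon$.

*Proof:* Suppose first that $\varepsilon$ is rational. By (2), the term of $Z_\emptyset$ belonging to $x$ is $F[n^x](x)$ for a distribution $n^x$ with $n^x(x[A])=s^{|A|}\rho(x[A])$. If $n\ge s\rho$ and $A\ne\emptyset$, then

$$n(x[A])\ge s\rho(x[A])\ge n^x(x[A]).$$

Hence $F[n](x)\ge F[n^x](x)$, and the left side of (4) is at least $Z_\emptyset$. Lemmas 2 and 3 give $Z_\emptyset\ge s^L/\beta_L(\varepsilon)$.

For irrational $\varepsilon$, apply (4) to rational numbers decreasing to $\varepsilon$ and use the continuity of $\beta_L$.

Finally, if $d(n,n')\le\varepsilon$, let $\rho$ be $\min\{n,n'\}$ normalized. Then $n,n'\ge s\rho$, so (4) bounds $\sum_x\min\{F[n](x),F[n'](x)\}$ from below. □

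The factor $\beta_L$ might appear to be a loss incurred in Lemma 3. The next theorem shows that it cannot be removed.

*Theorem 2:* On every space whose attributes have at least three values, and for every $0<\varepsilon<1$, there are a piecewise monotonic $F$ and distributions $n,n'$ with

$$d(n,n')=\varepsilon,\qquad d(F[n],F[n'])=\omega_L(\varepsilon).$$

The independence model attains this bound if and only if $(L-1)\varepsilon\le2$.

*Proof:* Let $j$ attain the maximum defining $\beta_L(\varepsilon)$, and put $\eta=s^L/\beta_L(\varepsilon)$. For $D\subseteq[L]$, put

$$\gamma_D=\sum_{E\supseteq D,\ |E|\le j}(-\varepsilon)^{|E\setminus D|},\qquad g_D=s^{L-|D|}-\eta\gamma_D .$$

Then $g_\emptyset=0$. Lemma 3, applied to $Z_B=\mathbf 1[B\cap D=\emptyset,\ |B|+|D|\le j]$, gives $\gamma_D\le\beta_L(\varepsilon)$. Hence $g_D\ge0$. For each $C\subseteq[L]$, the binomial theorem gives

$$\sum_{D\supseteq C}\varepsilon^{|D\setminus C|}s^{L-|D|}=1,\qquad\sum_{D\supseteq C}\varepsilon^{|D\setminus C|}\gamma_D=\mathbf 1[|C|\le j].$$

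Therefore

$$\eta\,\mathbf 1[|C|\le j]+\sum_{D\supseteq C}\varepsilon^{|D\setminus C|}g_D=1. \tag{5}$$

For a word $z\in\{0,1,*\}^L$ with zeros at the positions $B$ and stars at the positions $D$, define

$$f(z)=\eta\,\mathbf 1[D=\emptyset,\ |B|\le j]+g_D\,\mathbf 1[B=\emptyset].$$

This function is nonnegative, and it does not decrease when a $0$ is changed to a $1$.

Name three values of each attribute $a,b,b'$. Given $n$ and $x$, put $p=n(x[\{i\}])$ and define weights

$$\big(w_i(0),w_i(1),w_i(*)\big)=\begin{cases}\big((1-p/s)_+,\ \min\{p/s,1\},\ (p-s)_+\big)&\text{if }x_i=a,\\ (0,\ 0,\ p)&\text{otherwise.}\end{cases}$$

Set

$$F[n](x)=\sum_zf(z)\prod_iw_i(z_i).$$

Increasing $p$ either moves weight from $0$ to $1$ or adds weight to $*$. So $F$ is nonnegative and has the monotonicity required in Definition 1.

To check the total mass, sum the weight vector of attribute $i$ over $x_i\in S_i$. The result is

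$$u_i\,(1,0,1)+(1-u_i)\,(0,1,\varepsilon),$$

where $u_i\in[0,1]$ is the weight $w_i(0)$ of the value $a$. Thus $\sum_xF[n](x)$ is a convex combination of terms indexed by the set $C$ of attributes that take the vector $(1,0,1)$. The term for $C$ is the left side of (5), so the total mass is one.

Write $\mathbf a,\mathbf b,\mathbf b'$ for the constant transactions, and take

$$n=s\mathbf 1_{\mathbf a}+\varepsilon\mathbf 1_{\mathbf b},\qquad n'=s\mathbf 1_{\mathbf a}+\varepsilon\mathbf 1_{\mathbf b'}.$$

Then $F[n]$ is supported on $\{a,b\}^L$ and $F[n']$ on $\{a,b'\}^L$. Both give $\mathbf a$ the probability $f(1,\dots,1)=\eta$. Their distance is $1-\eta=\omega_L(\varepsilon)$.

On this pair the independence model gives distance $1-s^L$. It never gives more at distance $\varepsilon$, since it can be simulated from $L$ independent normal transactions. It therefore attains the bound exactly when $\beta_L(\varepsilon)=1$. □

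*Example 3.1:* Let $L=4$ and $\varepsilon=3/4$, so that $\beta_L(\varepsilon)=11/8$. Under the independence model the two misuse distributions share mass at least $1/256$. The surrogate of Theorem 2 reduces this to $1/352$, and no piecewise monotonic surrogate reduces it further. □

*Discussion:* The independence model describes an intruder who splices together $L$ observed transactions. Any intruder who observes at most $L$ independent normal transactions obeys the bound $1-(1-\varepsilon)^L$. Theorem 1 extends this bound to all piecewise monotonic surrogates when $(L-1)\varepsilon\le2$. For larger $\varepsilon$, Theorem 2 gives surrogates that no such intruder can realize.

### C. Consequences for Detectors

Let $\bar n$ be the distribution of the database and let $\bar m=F[\bar n]$. The *plug-in* detectors use $\bar r=\bar m/\bar n$ in place of $r$. The distance $d(n,\bar n)$ may include sampling error as well as contamination.

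*Theorem 3:* Let every attribute have at least three values.

a) If $F$ is piecewise monotonic and $d(n,\bar n)\le\varepsilon$, the plug-in binary detector has excess symmetric error at most $2\lambda\varepsilon+2(1-\lambda)\omega_L(\varepsilon)$. The plug-in graded detector has excess prioritization error at most

$$2\lambda(1-\lambda)\big(\varepsilon+\omega_L(\varepsilon)\big)\le2\lambda(1-\lambda)(L+1)\varepsilon.$$

b) Let $L\ge2$ and $\varepsilon\le1/L$, and let $F$ be the independence model. There is an $\bar n$ such that every graded detector has excess prioritization error at least $\lambda(1-\lambda)L\varepsilon/120$ for some $n$ with $d(n,\bar n)\le\varepsilon$.

*Proof:* Part a) combines Theorem 1 with the usual plug-in argument. Put $g=(1-\lambda)m-\lambda n$, and define $\bar g$ likewise. A wrong decision at $x$ costs $|g(x)|$ and occurs only if $g(x)\bar g(x)\le0$. The excess symmetric error is therefore at most $\|g-\bar g\|_1$, which gives the first bound.

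Define $\bar\Gamma$ from $\bar m$ and $\bar n$. If $\bar\Gamma(x,x')>0$, then $\bar r(x)>\bar r(x')$. So the sum in (1) is at most $\sum(\Gamma-\bar\Gamma)_+$. By antisymmetry this equals

$$\tfrac12\|\Gamma-\bar\Gamma\|_1\le\|m\otimes n-\bar m\otimes\bar n\|_1\le2\big(\varepsilon+\omega_L(\varepsilon)\big).$$

For b), let $\bar n$ be the product distribution giving $a,b,b'$ the probabilities $1-1/L$, $1/(2L)$, $1/(2L)$ in each attribute. Put $n=s\bar n+\varepsilon\mathbf 1_{\mathbf b}$ and $n'=s\bar n+\varepsilon\mathbf 1_{\mathbf b'}$. Let $x$ have one entry $b$ and let $x'$ have one entry $b'$, with all other entries equal to $a$. For each of these $L^2$ pairs,

$$\Gamma(x,x')=\Gamma'(x',x)=\frac{\varepsilon s^L}{2L}\Big(1-\frac1L\Big)^{2L-2}\ge\frac{\varepsilon}{8\exp(2)\,L},$$

where $\Gamma'$ refers to $n'$. Since $e(x,x')+e(x',x)=1$, the excess errors under $n$ and $n'$ add up to at least $\lambda(1-\lambda)L\varepsilon/(8\exp(2))$. One of them is at least half of this, and $16\exp(2)<120$. □

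### D. Attributes with Two Values

The assumption of three values cannot be dropped for even one attribute.

*Example 3.2:* Suppose $S_1=\{0,1\}$. Let $F[n]$ be uniform on $\{x_1=1\}$ if $n\{x_1=1\}\ge\frac12$, and uniform on $\{x_1=0\}$ otherwise. This surrogate is piecewise monotonic.

Let $n$ be uniform, and obtain $n'$ by moving mass $\varepsilon<\frac12$ uniformly from $\{x_1=1\}$ to $\{x_1=0\}$. Then $d(n,n')=\varepsilon$, while $d(F[n],F[n'])=1$. By (1), the excess prioritization errors of any detector under $n$ and $n'$ add up to at least $\lambda(1-\lambda)(\frac12-\varepsilon)$. □

## IV. Detecting Misuse When the Database Is Unscreened

Suppose now that $F$ and $\lambda$ are known, that misuse follows $F[n]$, and that only $h=\lambda n+(1-\lambda)F[n]$ is available. Put

$$c=\frac{\lambda}{1-\lambda},\qquad W=\binom{L}{\lfloor L/2\rfloor}.$$

*Definition 3:* A surrogate $F$ is *identifiable at odds $c$* if $h$ determines $n$. Equivalently, no two distinct distributions satisfy

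$$F[n']-F[n]=-c\,(n'-n). \tag{6}$$

Under the hypotheses of Theorem 1,

$$d(h,h')\ge\big(\lambda-(1-\lambda)L\big)\,d(n,n').$$

So $n$ is determined, and stably, when $c>L$. It is less clear that a monotonic surrogate can move against $n$ as (6) demands. We show that it can, at odds almost as large as $L$, and that the shortfall is asymptotic to $2L/W$.

### A. A Sufficient Condition for Identifiability

We first refine the bound $L\varepsilon$. Sums over $A$ in this subsection range over the nonempty subsets of $[L]$.

*Lemma 4:* Let every attribute have at least three values, let $F$ be piecewise monotonic, and let $\delta=n'-n$. There are numbers $\alpha_{x,A}\ge0$ such that, for all $x,y\in S$,

$$F[n'](x)-F[n](x)=\sum_A\alpha_{x,A}\,\delta(x[A]),\qquad\kappa(y):=\sum_A\sum_{x\in y[A]}\alpha_{x,A}\le L. \tag{7}$$

*Proof:* Suppose first that $F$ is smooth, and fix a strictly positive distribution $\rho$. For given $x$ and each $T\subseteq[L]$, choose a transaction $y^T$ that agrees with $x$ exactly on $T$. The signed measure

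$$e_A=\sum_{T\subseteq A}(-1)^{|A\setminus T|}\mathbf 1_{y^T}$$

satisfies $e_A(x[B])=\mathbf 1[B=A]$ for all $B\subseteq[L]$. In particular, it has total mass zero. Let $\alpha_{x,A}$ be the derivative of $F[\cdot](x)$ at $\rho$ along $e_A$. By Definition 1, this derivative is nonnegative.

Let $\xi$ be any signed measure of total mass zero. Then $\xi-\sum_A\xi(x[A])e_A$ vanishes on every $x[B]$, so moving along it does not change $F[\cdot](x)$. The derivative along $\xi$ is therefore $\sum_A\alpha_{x,A}\xi(x[A])$. Summing over $x$ gives $\sum_y\kappa(y)\xi(y)=0$. Hence $\kappa$ is constant, and

$$\kappa=\sum_y\rho(y)\kappa(y)=\sum_{x,A}\alpha_{x,A}\,\rho(x[A]).$$

In (4), bound the infimum at $x$ from above by its value at $(1-\varepsilon)\rho+\varepsilon\mathbf 1_{y^\emptyset}$, where $y^\emptyset$ is the transaction chosen for that $x$. This gives

$$1-\varepsilon\kappa+o(\varepsilon)\ge1-L\varepsilon,$$

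so $\kappa\le L$. Integrating along the segment from $n$ to $n'$ proves (7) for smooth $F$ and strictly positive $n,n'$.

In general, $F$ is continuous by Theorem 1. Let $V$ be a random distribution with a smooth density compactly supported in the interior of the simplex. The surrogates

$$F_t[n]=\mathbb E\,F[(1-t)n+tV],\qquad0<t<1,$$

are smooth and piecewise monotonic, and they converge uniformly to $F$ as $t\to0$. The nonnegative arrays $\alpha$ with $\kappa\le L$ form a compact set. Passing to limits removes both restrictions. □

We also need the following result of Shearer and Kleitman [14]; see also [8, Section 1]. If $L\ge2$ and two subsets of $[L]$ are drawn independently from the same distribution, the first is contained in the second with probability at least $1/W$. Equivalently, for nonnegative weights $q_A$,

$$\sum_{A\subseteq B}q_Aq_B\ge\frac1W\Big(\sum_Aq_A\Big)^2. \tag{8}$$

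*Theorem 4:* Let $L\ge2$, and let every attribute have at least three values. Every piecewise monotonic surrogate is identifiable at all odds

$$c>L-\frac{2L}{W+2}.$$

*Proof:* Suppose (6) holds with $\delta=n'-n\ne0$. Put $w=|\delta|$ and $\sigma=\operatorname{sign}\delta$, and draw a random transaction $X$ with probabilities proportional to $w$. For $x$ in the support of $w$, define

$$P_A(x)=\Pr\{\sigma(X)=\sigma(x)\mid X\in x[A]\}.$$

Let $T(x)$ be a nonempty set $A$ minimizing $P_A(x)$. Let $\mu(x)$ be the minimum, and put $\bar\mu=\mathbb E\mu(X)$.

We first bound $c$ in terms of $\bar\mu$. Since $-\sigma(x)\delta(x[A])=(1-2P_A(x))\,w(x[A])$, equations (6) and (7) give

$$c\,w(x)\le(1-2\mu(x))\sum_A\alpha_{x,A}\,w(x[A]).$$

In particular, $1-2\mu(x)>0$. Divide by this factor and sum over the support. The right side is then at most $\sum_yw(y)\kappa(y)\le L\,w(S)$. Hence $c\,\mathbb E[1/(1-2\mu(X))]\le L$, and Jensen's inequality gives

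$$c\le L(1-2\bar\mu). \tag{9}$$

It remains to prove that $\bar\mu\ge1/(W+2)$. Write $X_A$ for the projection of $X$ on $A$, and abbreviate $T=T(X)$ and $\sigma=\sigma(X)$. For $\tau=\pm1$, define the random variables

$$q_A^\tau=\Pr\{T=A,\ \sigma=\tau\mid X_A\},\qquad Q^\tau=\sum_Aq^\tau_A.$$

Then $\mathbb E[Q^++Q^-]=1$. Conditioning on $X_A$ in each term gives

$$\bar\mu=\sum_{\tau,A}\mathbb E\big[\mathbf 1[T=A,\sigma=\tau]\Pr\{\sigma=\tau\mid X_A\}\big]=\sum_{\tau,A}\mathbb E\big[q_A^\tau\,\mathbf 1[\sigma=\tau]\big]=\mathbb E\,Q^{\sigma}. \tag{10}$$

It follows that $\mathbb E\,Q^{-\sigma}=1-\bar\mu$.

Next, $\mathbf 1[\sigma=\tau]\ge\sum_{B\supseteq A}\mathbf 1[T=B,\sigma=\tau]$. For $B\supseteq A$, the variable $q_A^\tau$ is a function of $X_B$, so

$$\mathbb E\big[q_A^\tau\mathbf 1[T=B,\sigma=\tau]\big]=\mathbb E[q_A^\tau q_B^\tau].$$

Insert this in (10), and apply (8) pointwise for each sign. We obtain

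$$\bar\mu\ge\sum_\tau\mathbb E\sum_{A\subseteq B}q_A^\tau q_B^\tau\ge\frac{\mathbb E[(Q^\sigma)^2+(Q^{-\sigma})^2]}{W}\ge\frac{\bar\mu^2+(1-\bar\mu)^2}{W}\ge\frac{1-2\bar\mu}{W}.$$

Thus $\bar\mu\ge1/(W+2)$, and (9) gives $c\le L-2L/(W+2)$. □

### B. Surrogates That Conceal the Normal Process

The proof of Theorem 4 suggests what a worst case should look like. Every transaction should have a projection that points confidently to the wrong sign, and the surrogate should respond through that projection. We arrange this by sharing one secret sign among the attributes of each $k$-element set.

*Theorem 5:* Let $L\ge3$ and $1\le k\le L-1$. Put $W_k=\binom Lk$ and $\ell=\binom{L-1}{k-1}$, and let every attribute have $1+2^\ell$ values. For every $c$ with

$$0<c<L-\frac{2L}{W_k},$$

some piecewise monotonic surrogate is not identifiable at odds $c$.

*Proof:* We describe the transactions, then the surrogate, and then a pair satisfying (6).

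*1) The transactions.* In this proof, $A$ and $B$ range over the $k$-element subsets of $[L]$. Attribute $i$ has a common value $a$ and a set $R_i$ of rare values. A rare value is a vector of signs $(x_i(A))_{A\ni i}$. When $x_i$ is rare for all $i\in A$, put $\sigma_A(x)=\prod_{i\in A}x_i(A)$.

For $\tau=\pm1$, let $\pi_{\tau,A}$ be uniform on the transactions whose values are all rare and which satisfy

$$\sigma_A=\tau,\qquad\sigma_B=-\tau\ \text{ for all }B\ne A.$$

Let $u_{\tau,A}$ be uniform on the rare projections $x_A$ with $\sigma_A=\tau$.

Under $\pi_{\tau,B}$, the sign vectors belonging to different sets are independent, and any proper part of one such vector is uniform. No $k$-element set contains another. Hence the marginal of $\pi_{\tau,B}$ on $A$ is $u_{\tau,A}$ if $B=A$, and is $u_{-\tau,A}$ otherwise.

Define a rule $K_A$ for completing a projection $x_A$ to a transaction. If all values in $x_A$ are rare, put

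$$K_A(x)=\pi_{\tau,A}(x)/u_{\tau,A}(x_A),\qquad\tau=\sigma_A(x).$$

Otherwise let $K_A$ be uniform on the completions. In both cases $K_A$ sums to one over the completions of $x_A$.

*2) The surrogate.* Fix $\zeta\in(0,1)$ and put $\eta=\zeta/(L^2|S|)$. Choose a smooth nonincreasing function $\theta:[0,1]\to[0,1]$ such that

- $\theta=1$ on some interval $[0,\gamma]$ with $\gamma>0$;
- $\theta=0$ on $[\eta,1]$;
- $p\,|\theta'(p)|\le\eta$ for all $p$.

Such a function exists because $\int dp/p$ diverges at zero.

Write $p_i=n(x[\{i\}])$, $t_A=n(x[A])$ and $\theta_i=\mathbf 1[x_i\in R_i]\,\theta(p_i)$. Define

$$H[n](x)=\prod_jp_j+\sum_i\theta_i\Big(\frac1\ell\sum_{A\ni i}t_AK_A(x)-\prod_jp_j\Big),$$

$$J[n](x)=\frac1L\sum_j\frac{|S_j|}{|S|}\,p_j,\qquad F=(1-\zeta)H+\zeta J.$$

For fixed $x_i$, the expression in parentheses sums to $p_i-p_i=0$ over the other attributes. Thus $H[n]$, $J[n]$ and $F[n]$ all have total mass one.

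For fixed $x$, regard $H$ as a function of separate variables $p_i$ and $t_A$ on the convex set where $0\le t_A\le p_i\le1$ for $i\in A$. Clearly $\partial H/\partial t_A\ge0$. With $\theta_j'=\partial\theta_j/\partial p_j\le0$,

$$\frac{\partial H}{\partial p_j}=(1-\theta_j)\prod_{l\ne j}p_l-\sum_{i\ne j}\theta_i\prod_{l\ne j}p_l-\theta_j'\prod_lp_l+\frac{\theta_j'}{\ell}\sum_{A\ni j}t_AK_A(x).$$

The first and third terms are nonnegative. The second is at least $-(L-1)\eta$, because $\theta_ip_i\le\eta$. The fourth is at least $-\eta$, because $t_A\le p_j$ and $K_A\le1$. On the other hand,

$$\zeta\,\frac{\partial J}{\partial p_j}\ge\frac{\zeta}{L|S|}=L\eta.$$

All partial derivatives of $F$ are therefore nonnegative on the convex set. Since $F$ vanishes at its origin, $F$ is nonnegative. So $F$ is a piecewise monotonic surrogate.

*3) The pair when $k\ge2$.* Put

$$\nu_\pm=\frac1{W_k}\sum_A\pi_{\mp,A},\qquad n_\pm=(1-\gamma)\mathbf 1_{\mathbf a}+\gamma\nu_\pm.$$

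The distributions $\nu_+$ and $\nu_-$ have disjoint supports, since $W_k\ge3$. Their single-attribute marginals are uniform on $R_i$, since $k\ge2$. Hence $n_+$ and $n_-$ have the same $p_i$, and $\theta_i=1$ at every rare value. The marginal of $n_+-n_-$ on $A$ is

$$\gamma\,(1-2/W_k)\,(u_{+,A}-u_{-,A}).$$

Each set $A$ occurs in $H$ once for each of its $k$ elements, and $k/\ell=L/W_k$. Therefore

$$H[n_+]-H[n_-]=\frac L{W_k}\,\gamma\Big(1-\frac2{W_k}\Big)\sum_A(\pi_{+,A}-\pi_{-,A})=-L\Big(1-\frac2{W_k}\Big)(n_+-n_-).$$

Also $J[n_+]=J[n_-]$. Choosing $\zeta$ so that $(1-\zeta)L(1-2/W_k)=c$ gives (6).

*4) The pair when $k=1$.* Identify the three values with $0,+1,-1$, where $a=0$. Now $F$ depends only on single-attribute marginals, and $K_{\{i\}}$ completes a nonzero $x_i$ by setting all other attributes to $-x_i$.

For $|\xi|\le\gamma$, let $p^\xi$ give $\pm1$ the probabilities $(\gamma\pm\xi)/2$. Let $m^\xi$ be the value of $F$ when every marginal is $p^\xi$. Under $H$, each attribute is nonzero with probability $\gamma+(L-1)(\gamma-\gamma^2)$ and has mean $\xi-(L-1)(1+\gamma)\xi$. Under $J$, its mean is $\xi/L$, and its probability of being nonzero again does not depend on $\xi$. Each marginal of $m^\xi-m^{-\xi}$ therefore equals $-c'(p^\xi-p^{-\xi})$, where

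$$c'=(1-\zeta)\big(L-2+(L-1)\gamma\big)-\zeta/L.$$

Since $c<L-2$, a small $\zeta$ gives $c'>c$. Mix $F$ with the uniform model so as to reduce $c'$ to $c$, and keep the notation $m^\xi$ for the mixture.

Let $\rho$ be the product distribution with marginals $p^0$, and put

$$n_\pm=\rho\mp\frac{m^\xi-m^{-\xi}}{2c}.$$

For small $\xi>0$ these are distributions, because $\rho$ is strictly positive. Their marginals are $p^{\pm\xi}$. They are thus distinct, $F[n_\pm]=m^{\pm\xi}$, and (6) holds. □

*Corollary 1:* Let $L\ge3$. Consider all spaces with $L$ attributes of at least three values each, and all piecewise monotonic surrogates on them. The supremum $c^*(L)$ of the odds at which identifiability can fail satisfies

$$L-\frac{2L}{W}\le c^*(L)\le L-\frac{2L}{W+2}.$$

In particular, $L-c^*(L)\sim\sqrt{2\pi}\,L^{3/2}\,2^{-L}$.

*Proof:* Combine Theorem 4 with Theorem 5 for $k=\lceil L/2\rceil$, and apply Stirling's formula. □

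*Discussion:* The lower bound in Corollary 1 uses very large value sets, but the case $k=1$ shows that three values already come close. A misuse rate $1-\lambda\le1/(L+1)$ always permits identification when every attribute has at least three values. At every rate above $1/(L-1)$, identification can fail with three-valued attributes.

The failure matters for detection. In part 3) of the proof, the transactions in the support of $\nu_-$ are certain to be misuse under $n_+$ and have a finite ratio $r$ under $n_-$. The reverse holds on the support of $\nu_+$. Two identically distributed audit trails thus call for opposite rankings of these two sets.

## V. Conclusion

Piecewise monotonicity is stated as a condition on order, but together with normalization it has sharp quantitative consequences. When every attribute has at least three values, it limits the effect of contamination to exactly $\omega_L(\varepsilon)$ in the worst case. It thereby bounds the excess error of the plug-in detectors independently of the sizes of the value sets. It also makes the normal distribution identifiable from an unscreened trail, given the surrogate and the misuse rate, whenever that rate is at most $1/(L+1)$. One two-valued attribute is enough to destroy the stability guarantee.

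We have not determined $c^*(L)$ exactly. The two bounds in Corollary 1 differ by $4L/(W(W+2))$. We also leave open the exact threshold for value sets of a fixed size, and the case in which $\lambda$ is unknown.
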